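# A short proof of the empirical transport transition for heat-kernel tangent laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed smooth positive density on the circle, Schubr determined the leading empirical Wasserstein constants of heat-kernel Sinkhorn tangent laws as $h\to0$ with $h(\log N)^2\to t\in[0,\infty]$. We give a short proof of this theorem for the raw tensor and its positive corrections, for one or two clouds, in mean and almost surely. An exact elliptic identity shows that each tensor is a spectral filter of its limit, up to an error $O(h)$ relative to that limit. A finite-sample estimate for centered Gaussian laws on Hilbert space then reduces the theorem to dominated convergence. The same two estimates give the sampling constants on $\mathbb T^d$ when $h(\log N)^{2/d}$ has a finite limit and the Sobolev order exceeds $d/2-1$.

**Contents**

1 Introduction

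2 The transport transition on the circle

- 2.1 Tangent laws and the transition
- 2.2 A finite-sample Gaussian comparison
- 2.3 An elliptic identity for the heat tensor
- 2.4 Same-law and cross limits

3 Finite Sobolev transitions on the torus

## 1 Introduction

The article *Empirical transport transitions for heat-kernel tangent laws* [1] found that sampling and regularization balance at heat times of order $(\log N)^{-2}$. Its proof of this transition, [1, Theorem 2.1], splits the spectrum into three bands, treats supercritical heat times by a separate envelope argument, and imports five operator results from [2]. Here two estimates replace that analysis, and no spectrum, likelihood or sample is truncated. Section 2 proves the full transition theorem without using any result of [1] or [2]. Section 3 deduces its finite-parameter analogue on the torus. The other results of [1], including optimal bandwidths and finer supercritical scales, are separate statements and are not reproved.

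## 2 The transport transition on the circle

The empirical distance of a Gaussian law is determined by two traces of its covariance, an information and a distortion. Both traces are monotone in the covariance. We place each heat tensor between two diagonal operators with the same limiting profile, which gives the finite and supercritical constants together.

### 2.1 Tangent laws and the transition

Fix a smooth probability density $f>0$ on $\mathbb T=\mathbb R/\mathbb Z$. Write $q=\sqrt f$ and $\mathcal H=q^\perp$ in real $L^2(\mathbb T)$. We identify functions with multiplication operators and write $1$ for the identity. Set
$$S_0=-\partial_x^2/2,\qquad V=-(S_0q)/q,\qquad S=S_0+V,\qquad G=(2S)^{-1}|_{\mathcal H}.$$
Since $\langle Su,u\rangle=\frac12\int q^2|(u/q)'|^2$, the eigenvalues $\lambda_1\le\lambda_2\le\cdots$ of $S$ on $\mathcal H$ are positive. Since $V$ is bounded, min–max gives $\lambda_j\sim\pi^2j^2/2$.

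For small $h>0$ put $P_h=e^{-hS_0}$ and $Q_h=b_hP_hb_h$, where $b_h$ is the positive continuous solution of $b_hP_h(b_hq)=q$. Lemma 2.5 includes its existence and uniqueness. The compact operator $Q_h\ge0$ fixes $q$ and has a strictly positive kernel. By Perron–Frobenius its norm on $\mathcal H$ is less than one. The three tensors on $\mathcal H$, as recorded in [1, Sections 2.3, 4.1 and 4.3], are
$$
\begin{aligned}
T_h&=hQ_h(1-Q_h^2)^{-1},\\
\widehat C_h&=T_h+h\varphi(Q_h)-2h^2T_h\mathcal RT_h,\qquad \varphi(z)=\frac{z(1-z)}{3(1+z)(1+z^2)},\\
C_{h,\ell}&=G\,[1-(1-2ST_h)^\ell],\qquad \ell\ge3\text{ odd}.
\end{aligned}
$$
Here $T_hq=0$, and $\mathcal R$ is a fixed symmetric second-order differential operator. We use only its symmetry and its boundedness from $H^2$ to $L^2$.

Let $A_h$ be one of these tensors, with $A_0=G$, and let $\gamma_h=\mathcal N(0,A_h)$. The corresponding filter $F$ is, respectively,
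$$v(x)=\frac{x}{\sinh x},\qquad \frac{4-\operatorname{sech}x}{3}\,v(x),\qquad 1-(1-v(x))^\ell .$$
Each filter is smooth and positive on $[0,\infty)$, equals one at zero, and tends to zero at infinity.

For $a\ge0$ define $r=r(a)\in[0,1)$ by $r/(1-r^2)=2a$, and put
$$I(a)=-\tfrac12\log(1-r^2),\qquad K(a)=2a(1-r)=\frac r{1+r}.$$
In the notation of [1], $B=I+K$ and $K(a)=aB'(a)$. Both $I$ and $K$ are continuous and strictly increasing. The identity $(1-r^2)^{-1}=1+2ar$ and the two formulas for $K$ give
$$I(a)\le\tfrac12\log(1+2a),\qquad K(a)\le\min(2a,\tfrac12).\tag{1}$$
Let $g$ be continuous on $(0,\infty)$ with $0<g(u)\le Cu^{-\nu}$ for some $\nu>1$. By (1), $\int I(\eta g)$ increases continuously from zero to infinity with $\eta$. We may therefore define $\eta_g$ and $D(g)$ by
$$\int_0^\infty I(\eta_gg(u))\,du=1,\qquad D(g)=\frac1{\eta_g}\int_0^\infty K(\eta_gg(u))\,du .$$
We also set $D(0)=0$, and
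$$g_t(u)=\frac{F(\pi^2tu^2/2)}{\pi^2u^2},\qquad m_t=\sqrt{g_0g_t},\qquad A_F=\int_0^\infty(\sqrt{g_0}-\sqrt{g_1})^2\,du .$$

A *cloud* is the equal-mass empirical law of an independent sample. The same-law distance $L_s$ is the $W_s$ distance between $\gamma_h$ and a cloud from it, or between two independent such clouds. The cross distance $L_*$ is the $W_2$ distance between a cloud from $\gamma_h$ and either $\gamma_0$ or an independent cloud from $\gamma_0$.

Throughout, $N$ is the only or the smaller sample size, and $R=\log N\to\infty$. For almost sure limits the rows of the sampling schedule are indexed by $N$, and different rows may depend on each other arbitrarily.

**Theorem 2.1** ([1, Theorem 2.1]). *Fix $f$, one of the tensors above, and $1\le s<\infty$.*

1. *If $hR^2\to t\in[0,\infty)$, then*
$$RL_s^2,\quad R(\mathbb EL_s^s)^{2/s}\ \longrightarrow\ D(g_t),$$
$$RL_*^2,\quad R\,\mathbb EL_*^2\ \longrightarrow\ \int_0^\infty(\sqrt{g_0}-\sqrt{g_t})^2\,du+D(m_t).$$
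2. *If $h\to0$ and $hR^2\to\infty$, then $RL_s^2$ and $R(\mathbb EL_s^s)^{2/s}$ tend to zero, while $L_*^2/\sqrt h$ and $\mathbb EL_*^2/\sqrt h$ tend to $A_F$.*

*The random quantities converge almost surely.*

The Sinkhorn metric tensor is studied in [4], and its convergence on fixed smooth tangent vectors in [5]. The corrections are from [2], and [1] credits the fixed-covariance constant to [3]. From [1] we keep the Gaussian coupling, the trimming of its empirical marginals, the commuting reference covariance with the Powers–Størmer transfer, and the expansion of the cross cost. Our elliptic identity starts from a factorization of $1-Q_h$ like the one in [1, Section 4.3]. Small-bandwidth asymptotics of Sinkhorn weights appear in [6, 7].

The constant $D$ is an information-constrained transport cost [9], and such costs are related to random codebooks in [8, 10]. Using a likelihood moment of order $1+\theta$ is a device from channel resolvability [11]. Concentration of empirical Wasserstein distances is treated in [12].

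Besides basic spectral theory and Sobolev spaces, we use three classical inequalities.

- *Gaussian concentration* [13]. If $X\sim\mathcal N(0,A)$ on a separable Hilbert space and $\Psi$ is 1-Lipschitz, then $\|\Psi(X)-\mathbb E\Psi(X)\|_{L^p}\le C_p\|A\|^{1/2}$ for $1\le p<\infty$.
- *von Bahr–Esseen* [14, Theorem 2]. Independent centered real variables satisfy $\mathbb E|\sum Z_i|^p\le2\sum\mathbb E|Z_i|^p$ for $1\le p\le2$.
- *Powers–Størmer* [15, Lemma 4.1]. Nonnegative trace-class operators satisfy $\|A^{1/2}-B^{1/2}\|_{\rm HS}^2\le\|A-B\|_1$, where $\|\cdot\|_1$ is the trace norm.

### 2.2 A finite-sample Gaussian comparison

In this subsection $L_s$ is the same-law distance for an arbitrary law $\mu=\mathcal N(0,A)$ on a separable Hilbert space. Thus $L_s=W_s(\alpha,\beta)$, where $\beta$ is an $N$-point cloud and $\alpha$ is either $\mu$ or an independent cloud of at least $N$ points. Put
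$$I_A=\operatorname{tr}I(A),\qquad K_A=\operatorname{tr}K(A).$$

**Proposition 2.2.** *Let $1\le s<\infty$ and $0<\theta<1$.*

1. *If $I_A\ge R$, then $\mathbb EL_s\ge\sqrt{K_A}-2$.*
2. *If $I_A\le(1-\theta)R$, then $\mathbb EL_s\le\sqrt{K_A}+C_s\big(1+(\operatorname{tr}A)^{1/2}N^{-\theta^3/(4s)}\big)$, where $C_s$ depends only on $s$.*

*Proof.* Discard the kernel of $A$ and use its eigencoordinates, with variances $a_j>0$. Let $\Gamma$ be the Gaussian coupling of $\mu$ with itself in which the pairs $(x_j,y_j)$ are independent with correlations $r_j=r(a_j)$. Its density with respect to $\mu\otimes\mu$ is
$$k(x,y)=\exp\big(I_A+K_A+\phi(x)+\phi(y)-\|x-y\|^2\big),\qquad \phi(x)=\sum_j(1-r_j)(x_j^2-a_j).\tag{2}$$
Under $\Gamma$ we have $\log k=I_A+\frac12\sum r_j(U_j^2-U_j'^2)$, where the independent normals $U_j,U_j'$ are the standardized $x_j\pm y_j$. Since $1-\theta^2r_j^2\ge(1-r_j^2)^{\theta^2}$,
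$$\iint k^{1+\theta}\,d\mu\,d\mu=e^{\theta I_A}\prod_j(1-\theta^2r_j^2)^{-1/2}\le e^{\theta(1+\theta)I_A}.\tag{3}$$
For finitely many coordinates these formulas follow from the bivariate normal density. The finite-dimensional densities form a martingale that is bounded in $L^{1+\theta}$ by (3), so the formulas hold in general. In particular $k$ integrates to one in either variable, almost everywhere.

**Lower bound.** We may assume $K_A\ge1$. By (2), $\log z\le z$ and $e^{-I_A}\le1/N$,
$$K_A-\sqrt{K_A}\,\|x-y\|\le(K_A-\|x-y\|^2)_+\le k(x,y)/N+|\phi(x)|+|\phi(y)|.$$
Every coupling of $\alpha$ and $\beta$ is at most $N\,\alpha\otimes\beta$, because each atom of $\beta$ has mass at least $1/N$. Hence
$$K_A-\sqrt{K_A}\,L_1\le\iint k\,d\alpha\,d\beta+\int|\phi|\,d\alpha+\int|\phi|\,d\beta .$$
By (1), $\int\phi^2d\mu=\frac12\sum K(a_j)^2\le K_A/4$. The right side therefore has mean at most $1+\sqrt{K_A}\le 2\sqrt{K_A}$. Divide by $\sqrt{K_A}$ and use $L_s\ge L_1$.

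**Upper bound.** The marginal densities of $k\,\alpha\otimes\beta$ are
$$u(x)=\int k(x,y)\,\beta(dy),\qquad \tilde u(y)=\int k(x,y)\,\alpha(dx).$$
For fixed $x$, $u(x)$ is an average of $N$ independent variables of mean one. The von Bahr–Esseen inequality and (3) give
$$\mathbb E\int|u-1|^{1+\theta}d\alpha\le4N^{-\theta}e^{\theta(1+\theta)I_A}\le4N^{-\theta^3}.$$
The same bound holds for $\mathbb E\int|\tilde u-1|^{1+\theta}d\beta$, which is zero if $\alpha=\mu$.

The measure
$$\sigma=\frac{k(x,y)}{\max(1,u(x),\tilde u(y))}\,\alpha\otimes\beta$$
has marginals at most $\alpha$ and $\beta$. The measure $k\,\alpha\otimes\beta$ has expected mass one, and the denominator removes at most $\int(u-1)_+d\alpha+\int(\tilde u-1)_+d\beta$ of its mass. So the expected missing mass of $\sigma$ is $\varepsilon\le8N^{-\theta^3/2}$.

Complete $\sigma$ to a coupling by adding the normalized product of the leftover marginals. By Cauchy–Schwarz, the added part has expected order-$s$ cost at most $2^s(\varepsilon\int\|x\|^{2s}d\mu)^{1/2}$. Bounding this Gaussian moment by concentration gives
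$$\mathbb EL_s^s\le\int\|x-y\|^s\,d\Gamma+C_s(\operatorname{tr}A)^{s/2}N^{-\theta^3/4}.$$
Under $\Gamma$, $x-y$ is Gaussian with covariance $K(A)$, which has trace $K_A$ and norm at most $1/2$. By Gaussian concentration the integral is at most $(\sqrt{K_A}+C_s)^s$. Take $s$th roots. □

The expectation determines every mode of convergence that we need.

**Lemma 2.3.** *Let $L$ be a same-law or cross $W_s$ distance for centered Gaussian laws whose covariances are uniformly bounded in norm. Put $\delta=1/\max(s,2)$. Then $(\mathbb EL^s)^{1/s}=\mathbb EL+O(N^{-\delta})$, and almost surely $L=\mathbb EL+O(N^{-\delta/2})$.*

*Proof.* Moving the $M\ge N$ points of a cloud by vectors $z_i$ changes $L$ by at most
$$\Big(M^{-1}\sum\|z_i\|^s\Big)^{1/s}\le N^{-\delta}\Big(\sum\|z_i\|^2\Big)^{1/2}.$$
Gaussian concentration for the whole sample gives $\|L-\mathbb EL\|_{L^p}=O(N^{-\delta})$ for each $p$. Take $p=s$ for the first claim. For the second take $p=4/\delta$ and apply Markov's inequality and Borel–Cantelli, which needs no independence between rows. □

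**Corollary 2.4.** *Let $\nu>1$, and let $g$ be continuous and positive, or identically zero. Suppose that in each row the decreasing eigenvalues of $A$ lie between the decreasing rearrangements of two sequences $w^-$ and $w^+$ with*
$$0\le w_j^\pm\le Cj^{-\nu},\qquad R^\nu w^\pm_{\lceil uR\rceil}\to g(u)\quad\text{for each }u>0 .$$
*Then $R^{\nu-1}(\mathbb EL_s^s)^{2/s}\to D(g)$, and $R^{\nu-1}L_s^2\to D(g)$ almost surely.*

*Proof.* Fix $\eta>0$ and let $\chi$ be $I$ or $K$. The quantity $R^{-1}\operatorname{tr}\chi(\eta R^\nu A)$ lies between the two integrals
$$\int_0^\infty\chi\big(\eta R^\nu w^\pm_{\lceil uR\rceil}\big)\,du .$$
Both tend to $\int\chi(\eta g)$, since the majorant $\chi(C\eta u^{-\nu})$ is integrable by (1).

Apply Proposition 2.2 to $\eta R^\nu A$, whose empirical distance is $(\eta R^\nu)^{1/2}L_s$, and divide by $(\eta R)^{1/2}$. The error terms vanish because the trace is $O(R^\nu)$ and $N=e^R$. With $D_\eta=\eta^{-1}\int K(\eta g)$ we obtain
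$$\liminf R^{\nu-1}(\mathbb EL_s)^2\ge D_\eta\quad(\eta>\eta_g),\qquad \limsup R^{\nu-1}(\mathbb EL_s)^2\le D_\eta\quad(\eta<\eta_g).$$
By dominated convergence $D_\eta\to D(g)$ as $\eta\to\eta_g$. If $g=0$, the upper bound applies with $\eta=1$ and gives zero. Lemma 2.3 finishes the proof. □

### 2.3 An elliptic identity for the heat tensor

Here $h$ is small, and we drop it from $b_h$, $P_h$ and $Q_h$. Constants depend only on $f$ and the choice of tensor. Unmarked norms are those of $L^2$ and of operators on it.

**Lemma 2.5.** *The equation $bP(bq)=q$ has a unique positive continuous solution, and $b=1-hV/2+O(h^2)$ in $C^2$.*

*Proof.* Work in the Sobolev space $H^3$, a Banach algebra embedded in $C^2$. With $bq=q+u$ the equation reads $P(q+u)=q-u+u^2/(q+u)$, or
$$u=\tanh(hS_0/2)\,q+(1+P)^{-1}\frac{u^2}{q+u}.$$
Since $q$ is smooth, the first term is $hS_0q/2+O(h^2)=-hVq/2+O(h^2)$. The Fourier multiplier $(1+P)^{-1}$ has norm at most one. On a ball of radius $Ch$, the map $u\mapsto u^2/(q+u)$ has size $O(h^2)$ and Lipschitz constant $O(h)$. For a large fixed $C$ and small $h$, the right side is therefore a contraction of that ball. Its fixed point gives a positive $b$ with the stated expansion.

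If $\rho b$ is another positive solution, then $1/\rho=P(\rho bq)/P(bq)$. For nonconstant $\rho$ this average lies strictly between $\min\rho$ and $\max\rho$. Evaluating at a maximum and at a minimum of $\rho$ shows that $\min\rho\cdot\max\rho$ is both less than and greater than one. So $\rho$ is constant, and then $\rho=1$. □

**Proposition 2.6.** *On $\mathcal H$,*
$$\|2SA_h-F(hS)\|\le Ch.\tag{4}$$
*Consequently the reference $A_h^\circ=GF(hS)$ satisfies*
$$-ChG\le A_h-A_h^\circ\le ChG,\qquad \|A_h-A_h^\circ\|_1\le Ch\operatorname{tr}G.\tag{5}$$

*Proof.* **The raw tensor.** Given $\xi\in\mathcal H$, put
$$z=T_h\xi,\qquad y=(1+Q)^{-1}\xi,\qquad \zeta=z/b,\qquad V_h=(1-b^2)/h .$$
Lemma 2.5 gives $V_h=V+O(h)$ and $Q=P+O(h)$ in operator norm. The definition of $T_h$ says that $z=Q(z+hy)$. Hence $\zeta=P(b^2\zeta+hby)$ is smooth, and
$$(1-P)\zeta=hP(by-V_h\zeta).$$
On a Fourier mode where $hS_0$ equals $x$, multiply this equation by $h^{-1}x/(1-e^{-x})$, read as $h^{-1}$ at $x=0$. The result is the exact identity
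$$S_0\zeta=\kappa(hS_0)(by-V_h\zeta),\qquad \kappa(x)=\frac x{e^x-1}.\tag{6}$$

Write $\Lambda=\|\xi\|+\|z\|$. Since $0\le\kappa\le1$, (6) gives $\|\zeta\|_{H^2}\le C\Lambda$. Adding $V\zeta$ to both sides of (6) gives
$$S\zeta=\kappa(hS_0)\big(by+(V-V_h)\zeta\big)+(1-\kappa(hS_0))(V\zeta).$$
As $0\le1-\kappa(x)\le x$, the last term has norm at most $h\|S_0(V\zeta)\|\le Ch\Lambda$. Also $by=(1+P)^{-1}\xi+O(h\Lambda)$, and $z-\zeta=(b-1)\zeta$ is $O(h\Lambda)$ in $H^2$. Since $2\kappa(x)/(1+e^{-x})=v(x)$, it follows that
$$\|2Sz-v(hS_0)\xi\|\le Ch\Lambda.\tag{7}$$
Now $z\in\mathcal H$, so $2\lambda_1\|z\|\le\|2Sz\|\le\|\xi\|+Ch\Lambda$. For small $h$ this gives $\Lambda\le C\|\xi\|$. In particular $T_h:L^2\to H^2$ is uniformly bounded.

Duhamel's formula gives $\|e^{i\tau hS}-e^{i\tau hS_0}\|\le|\tau|h\|V\|_\infty$ for real $\tau$. By Fourier inversion, every Schwartz function $\chi$ on $\mathbb R$ therefore satisfies
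$$\|\chi(hS)-\chi(hS_0)\|\le C_\chi h.\tag{8}$$
Taking $\chi=v$ and using (7) proves (4) for $T_h$.

**The corrections.** The operator $2SC_{h,\ell}=1-(1-2ST_h)^\ell$ is a fixed polynomial in $2ST_h=v(hS)+O(h)$. This gives (4) for $C_{h,\ell}$.

For $\widehat C_h$, write
$$T_h+h\varphi(Q)=\tfrac13T_h\big(4-2Q(1+Q^2)^{-1}\big).$$
By $Q=P+O(h)$ and (8) with $\chi=\operatorname{sech}$, we have $2Q(1+Q^2)^{-1}=\operatorname{sech}(hS)+O(h)$. The remaining term of $2S\widehat C_h$ is $-2h^2(2ST_h)(\mathcal RT_h)=O(h^2)$. This proves (4) in all cases.

**The consequences.** By (4), $A_h-A_h^\circ=GZ$ with $\|Z\|\le Ch$, which gives the trace bound. Let $\Pi$ project onto finitely many eigenvectors of $S$ in $\mathcal H$. On its range the matrix
$$G^{-1/2}\Pi(A_h-A_h^\circ)\Pi G^{-1/2}=G^{1/2}(\Pi Z\Pi)G^{-1/2}$$
is symmetric and similar to $\Pi Z\Pi$. Its eigenvalues therefore lie in $[-Ch,Ch]$. This proves the form bound on a dense subspace, and hence on $\mathcal H$. □

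*Remark.* That the corrections are covariances is part of the setting of Theorem 2.1, but it can also be checked here. The range of $T_h^{1/2}$ lies in that of $Q^{1/2}$, which equals that of $bP_{h/2}$ and so lies in $H^2$. Thus $Y=2T_h^{1/2}ST_h^{1/2}$ and $Y'=T_h^{1/2}\mathcal RT_h^{1/2}$ are bounded and symmetric, and
$$C_{h,\ell}=T_h^{1/2}p_\ell(Y)T_h^{1/2},\qquad \widehat C_h=T_h^{1/2}(1-2h^2Y')T_h^{1/2}+h\varphi(Q).$$
For odd $\ell$ the polynomial $p_\ell(z)=(1-(1-z)^\ell)/z$ has a positive minimum on $\mathbb R$. The norm of $Y'$ is the spectral radius of $\mathcal RT_h$, which is $O(1)$. For small $h$, each $A_h$ is therefore symmetric and dominates a positive multiple of the injective operator $T_h\ge0$.

### 2.4 Same-law and cross limits

We now prove Theorem 2.1. In both parts $h\to0$ and $hR^2\to t\in[0,\infty]$, so we treat them together and put $g_\infty=m_\infty=0$. Write $c_j=1/(2\lambda_j)$ and $F_j=F(h\lambda_j)$. Then $c_j\le Cj^{-2}$, and for each $u>0$,
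$$R^2c_{\lceil uR\rceil}\to g_0(u),\qquad h\lambda_{\lceil uR\rceil}\to\pi^2tu^2/2 .$$

**Same-law distance.** By (5) and min–max, Corollary 2.4 applies to $A_h$ with $\nu=2$, $w_j^\pm=c_j(F_j\pm Ch)_+$ and $g=g_t$. This gives all the same-law assertions.

**Cross distance.** Let $L^\circ$ be the cross distance with $A_h^\circ$ in place of $A_h$. Generate corresponding sample points by applying $A_h^{1/2}$ and $(A_h^\circ)^{1/2}$ to the same white noise. The triangle inequality, Powers–Størmer and (5) give
$$\mathbb E|L_*-L^\circ|^2\le\|A_h^{1/2}-(A_h^\circ)^{1/2}\|_{\rm HS}^2\le Ch.\tag{9}$$

In the eigenbasis of $S$, the two laws defining $L^\circ$ have coordinates $\sqrt{c_j}\,x_j$ and $\sqrt{c_jF_j}\,y_j$, with $x_j,y_j$ standard normal. For $w_j=c_j\sqrt{F_j}$,
$$(\sqrt{c_j}\,x_j-\sqrt{c_jF_j}\,y_j)^2=w_j(x_j-y_j)^2+(c_j-w_j)x_j^2+(c_jF_j-w_j)y_j^2 .$$
The integrals of the last two terms depend only on the marginals. Sum over $j$, minimize over couplings and take expectations to get
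$$\mathbb E(L^\circ)^2=\sum_jc_j(1-\sqrt{F_j})^2+\mathbb E\widetilde L^2.\tag{10}$$
Here $\widetilde L$ is the same-law $W_2$ distance for the covariance $\operatorname{diag}(w_j)$, with the same sample sizes. Corollary 2.4 gives $R\,\mathbb E\widetilde L^2\to D(m_t)$.

Since $(1-\sqrt{F(x)})^2\le|1-F(x)|\le C\min(1,x)$, the $j$th summand $\sigma_j$ in (10) is at most $C\min(j^{-2},h)$. The sum vanishes when $h=0$. For $h>0$, dominated convergence with majorant $C\min(u^{-2},1)$ gives
$$h^{-1/2}\sum_j\sigma_j=\int_0^\infty h^{-1}\sigma_{\lceil u/\sqrt h\rceil}\,du\ \longrightarrow\ A_F .$$
Together with (9) and (10), this yields
$$(\mathbb EL_*^2)^{1/2}=\Big[\sqrt h\,(A_F+o(1))+R^{-1}(D(m_t)+o(1))\Big]^{1/2}+O(\sqrt h).$$

For finite $t$ we have $R\sqrt h\to\sqrt t$, so $R\,\mathbb EL_*^2\to\sqrt t\,A_F+D(m_t)$. The scaling $u\mapsto\sqrt t\,u$ identifies $\sqrt t\,A_F$ with $\int(\sqrt{g_0}-\sqrt{g_t})^2$.

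For $t=\infty$ we have $R^{-1}=o(\sqrt h)$, so $\mathbb EL_*^2/\sqrt h\to A_F$.

In both cases the normalizing scale of $L_*$ is eventually at least $R^{-1/2}$, so Lemma 2.3 gives the almost sure limits. Theorem 2.1 follows. □

## 3 Finite Sobolev transitions on the torus

On $\mathbb T^d$ with $d\ge2$, fix a smooth probability density $f>0$ and define the tensors as before, with $S_0=-\Delta/2$. In this section $r>d/2-1$ denotes the Sobolev order. Put
$$W=(1+2S)^{-r/2},\qquad \Sigma_h=WA_hW,\qquad \gamma_h=\mathcal N(0,\Sigma_h),\qquad \nu=2(r+1)/d>1 .$$
Weyl's law reads $\lambda_j\sim\tau_dj^{2/d}$, where $\tau_d=2\pi^2\omega_d^{-2/d}$ and $\omega_d$ is the volume of the unit ball. The profiles are now
$$g_t(u)=(2\tau_d)^{-(r+1)}u^{-\nu}F(\tau_dtu^{2/d}),\qquad m_t=\sqrt{g_0g_t}.$$

**Theorem 3.1** ([1, Theorem 3.1(1)]). *If $hR^{2/d}\to t\in[0,\infty)$ and $1\le s<\infty$, then $R^{\nu-1}L_s^2$ and $R^{\nu-1}(\mathbb EL_s^s)^{2/s}$ tend to $D(g_t)$. The normalized excess $R^{\nu-1}\big(L_*^2-W_2^2(\gamma_0,\gamma_h)\big)$ and its expectation tend to $D(m_t)$. The random quantities converge almost surely.*

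*Proof.* In Lemma 2.5 replace $H^3$ by $H^n$ with $n>2+d/2$. The proofs of (4), of the form bound in (5), and of the remark then apply unchanged. Let $c_j$ be the eigenvalues of $\Sigma_0$ and let $F_j=F(h\lambda_j)$. In the eigenbasis of $S$,
$$\operatorname{diag}\big(c_j(F_j-Ch)\big)\le\Sigma_h\le\operatorname{diag}\big(c_j(F_j+Ch)\big).\tag{11}$$
Min–max and Corollary 2.4 give the same-law limits.

For the cross cost we follow the singular-basis reduction of [1]. The operator $\Sigma_0^{1/2}\Sigma_h^{1/2}$ is trace class and injective, with dense range. Let $w_j$ be its singular values and $(e_j),(e_j')$ its left and right singular bases. Represent the two laws by
$$X=\sum_jx_j\Sigma_0^{1/2}e_j,\qquad Y=\sum_jy_j\Sigma_h^{1/2}e_j',$$
with standard normal coordinates. Then $\langle X,Y\rangle=\sum w_jx_jy_j$, so
$$\|X-Y\|^2=\sum w_j(x_j-y_j)^2+\Big(\|X\|^2-\sum w_jx_j^2\Big)+\Big(\|Y\|^2-\sum w_jy_j^2\Big).$$
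Every coupling of the points lifts to a coupling of the coordinates, and the integrals of the two brackets depend only on the marginals. For the population laws $x=y$ is optimal, so the brackets have total mean $W_2^2(\gamma_0,\gamma_h)$. As in (10),
$$\mathbb EL_*^2-W_2^2(\gamma_0,\gamma_h)=\mathbb E\widetilde L^2,$$
where $\widetilde L$ is the same-law distance for $\operatorname{diag}(w_j)$.

The $w_j^2$ are the eigenvalues of $\Sigma_0^{1/2}\Sigma_h\Sigma_0^{1/2}$. By (11) and min–max, Corollary 2.4 applies with $w_j^\pm=c_j(F_j\pm Ch)_+^{1/2}$ and $g=m_t$. Finally $\mathbb EL_*^2$ is bounded, so Lemma 2.3 gives $L_*^2-\mathbb EL_*^2=O(N^{-1/4})$ almost surely. □

## Statements and Declarations

**Attribution.** The statements of Theorems 2.1 and 3.1 are due to [1]. The articles [2] and [3] are described as they are cited there.

**AI assistance.** This article was written by Claude, an AI model made by Anthropic.
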